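\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\SVD}{\operatorname{SVD}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hUps}{\widehat{\Upsilon}}
\newcommand{\hTe}{\widehat{\Theta}}

\begin{document}

\title{Signed Diverse Multiplex Networks:\\
A Short Proof of Strongly Consistent Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper gives a short proof of the main theorem of Pensky (2024), which states
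that a spectral algorithm exactly recovers the groups of layers in a signed
diverse multiplex network. The known proof aligns sample and population singular
vectors and invokes a Davis--Kahan theorem in the two-to-infinity norm. We replace
this by two lemmas with proofs of a few lines each. The first shows that layers of
the same group are embedded close to each other. The second shows, by a rank
argument, that this alone forces approximate $k$-means to be exact. The algorithm
is unchanged, and the required sparsity bound is linear, rather than quadratic, in
the number of groups. We exclude only the event that some group contains no
layers, which the original statement also has to exclude.
\end{abstract}


\section{Introduction}

\subsection{The DIMPLE-SGRDPG model}

A multiplex network is a collection of $L$ graphs, called layers, on one set of
$n$ nodes. In the DIverse MultiPLEx Signed Generalized Random Dot Product Graph
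({\bf DIMPLE-SGRDPG}) model of \cite{P1}, an unknown function $s:[L]\to[M]$ splits
the layers into $M$ groups. Each group has its own latent positions
$X^{(m)}\in\RR^{n\times K_m}$, and each layer has its own symmetric loading matrix
$B^{(l)}$. They determine
\begin{equation}\label{eq:P}
P^{(l)}=X^{(m)}B^{(l)}(X^{(m)})^T\in[-1,1]^{n\times n},\qquad m=s(l).
\end{equation}
The data are symmetric matrices $A^{(l)}$ with zero diagonals. Given
\eqref{eq:P}, their entries above the diagonal are independent, and
$A^{(l)}(i,j)$ equals $\operatorname{sign}P^{(l)}(i,j)$ with probability
$|P^{(l)}(i,j)|$ and zero otherwise. The central problem is between-layer
clustering, that is, recovery of $s$. An algorithm is strongly consistent if, with
high probability, it misclassifies no layer.

\subsection{Existing results and technical challenges}

Pensky and Wang \cite{PW} studied the unsigned model and showed that the
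proportion of misclassified layers tends to zero. Strong consistency was obtained
in \cite{NP} for layers that follow stochastic block models. For the general
model it is Theorem~1 of \cite{P1}, the subject of this paper. We refer to the
June 2025 revision of \cite{P1}; an earlier version analyzed a different
algorithm, which included a semidefinite program. Theorems~2 and~3 of \cite{P1},
on subspace estimation, take exact clustering as their input and are not
revisited here.

The difficulty is that every one of the $L$ embedded layers has to be controlled.
In \cite{P1} this is delegated to Proposition~1 of the companion paper \cite{P2},
whose hypotheses are checked term by term. That proposition rests on
two-to-infinity perturbation bounds, developed in \cite{P2} from the expansions
of \cite{CTP}. The same bounds are used for a related algorithm in
\cite[Section~V-D]{P2}, and for a tensor method that handles sparser networks in
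\cite{P3}. On this route one finds the population singular vectors, shows that
their rows are separated, rotates them onto the sample ones, and bounds the error
of each row. A lemma that matches fitted centers to separated true centers then
finishes the proof; see \cite[Lemma~A.8]{DW}, \cite[Lemma~D.2]{LPZZ} and
\cite[Lemma~A.22]{LLX} for recent versions.

\subsection{Our contributions}

\begin{enumerate}
\item We compare the rows of the sample embedding only with each other. No
population embedding, rotation or two-to-infinity expansion is needed. One
inequality, Lemma~\ref{lem:null}, handles both singular value decompositions in
the algorithm.

\item We never estimate a distance between groups in the embedding. A matrix with
$M$ orthonormal columns is far from every matrix with fewer than $M$ distinct
rows, and Lemma~\ref{lem:kmeans} turns this fact directly into exact recovery.

\item As a by-product, the condition $KM^2\log n/(n\rho_n)\to0$ of \cite{P1} is
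relaxed to $n\rho_n\ge CM\log n$. Here $\rho_n$ is the sparsity factor and
$K=\max_m K_m$.
\end{enumerate}

Several ingredients are borrowed. The algorithm, the near-orthogonality of the
centered subspaces and the factorization \eqref{eq:Ups} come from \cite{P1}.
Lemma~\ref{lem:null} is the classical $\sin\Theta$ argument \cite{DK,W}, written
for a single vector. Comparing the $k$-means costs with $M$ and $M-1$ centers is
an idea of Ostrovsky et al.\ \cite{ORSS}. It is used in \cite[Section~3.1]{AS} by
moving a whole cluster to another center, and it was applied to spectral
embeddings in \cite{KM}. Lemma~\ref{lem:kmeans} is an exact-recovery version of
that idea.

\subsection{Notations and organization of the paper}

We write $[n]=\{1,\dots,n\}$, $e_l$ for a coordinate vector, $1_n$ for the vector
of ones, and $\Pi^\perp=I_n-n^{-1}1_n1_n^T$. The Euclidean and spectral norms are
$\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\succeq$ is the positive
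semidefinite order. For a matrix $Y$, $\sigma_k(Y)$ is the $k$-th largest singular
value, $\SVD_k(Y)$ is any matrix of $k$ leading orthonormal left singular vectors,
and $\vect(Y)$ lists the entries as a vector. The set of $n\times k$ matrices with
orthonormal columns is $\mathcal O_{n,k}$. Constants $C$ may change from line to
line. They depend only on the exponent $\tau$ in the probability bounds and on the
constants in Assumptions {\bf A1}--{\bf A5}.

Section~\ref{sec:tech} recalls the assumptions and the algorithm.
Section~\ref{sec:theory} states the two lemmas and the theorem, and the Appendix
contains all proofs.


\section{Clustering technique}\label{sec:tech}

\subsection{Network generation and assumptions}

Let $n\ge3$ and $L\ge M$. The labels $s(l)$ are i.i.d.\ with
$\PP(s(l)=m)=\pi_m$. The rows of $X^{(m)}$ are i.i.d.\ with distribution $f_m$ and
covariance matrix $\Sigma^{(m)}$, and $s,X^{(1)},\dots,X^{(M)}$ are independent.
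The assumptions of \cite{P1} are as follows, with all constants positive and
finite.

\medskip\noindent
{\bf A1.} $\underline c_\pi/M\le\pi_m\le\bar c_\pi/M$ for all $m$.

\noindent
{\bf A2.} Each $f_m$ is supported on the unit ball of $\RR^{K_m}$, and
$K\le C_K\min_mK_m$.

\noindent
{\bf A3.} The eigenvalues of each $\Sigma^{(m)}$ lie in $[\underline c,\bar c]$.

\noindent
{\bf A4.} $L\le n^{\tau_0}$.

\noindent
{\bf A5.} $B^{(l)}=\rho_nB_0^{(l)}$, where $\rho_n\in(0,1]$ is the sparsity factor
and the singular values of $B_0^{(l)}$ lie in $[\underline C_B,\bar C_B]$.

\medskip\noindent
By {\bf A2} and {\bf A3}, one has
$\underline c\,K_m\le\operatorname{tr}\Sigma^{(m)}\le\EE\|X^{(m)}(1,:)\|^2\le1$.
Hence $K\le1/\underline c$, and factors of $K$ can be absorbed into $C$ without
loss of generality.

\subsection{The between-layer clustering algorithm}

Define the centered matrices
\[
\tX^{(m)}=\Pi^\perp X^{(m)},\qquad
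\tP^{(l)}=\Pi^\perp P^{(l)}\Pi^\perp,\qquad
\tA^{(l)}=\Pi^\perp A^{(l)}\Pi^\perp .
\]
Algorithm~\ref{alg} is the procedure of \cite{P1}.

\begin{algorithm}[h]
\caption{The between-layer clustering of \cite{P1}}\label{alg}
\begin{flushleft}
{\bf Input:} matrices $A^{(l)}$ and dimensions $K^{(l)}$, $l\in[L]$; the number
$M$; a tolerance $\epsilon\ge0$\\
{\bf Output:} labels $\hat s:[L]\to[M]$\\
{\bf 1:} Compute $\hU^{(l)}=\SVD_{K^{(l)}}(\tA^{(l)})$ for each $l$\\
{\bf 2:} Set $\hat\theta^{(l)}=\vect\big(\hU^{(l)}(\hU^{(l)})^T\big)$\\
{\bf 3:} Set $\hTe(l,l')=\langle\hat\theta^{(l)},\hat\theta^{(l')}\rangle$\\
{\bf 4:} Compute $\hV=\SVD_M(\hTe)\in\mathcal O_{L,M}$\\
{\bf 5:} Return the labels that $(1+\epsilon)$-approximate $k$-means with $M$
centers gives to the rows of $\hV$
\end{flushleft}
\end{algorithm}

For points $v_1,\dots,v_L$, the $(1+\epsilon)$-approximate $k$-means chooses
centers $c_1,\dots,c_M$ whose cost $\sum_l\min_j\|v_l-c_j\|^2$ is at most
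$1+\epsilon$ times the minimum, and labels each point by a nearest center. This is
the usual convention for exact recovery; see, e.g., \cite[Lemma~A.22]{LLX}.

Let $\theta^{(m)}\in\RR^{n^2}$ be the vectorized orthogonal projector onto the
column space of $\tX^{(m)}$. Let $F$ be the matrix with rows $\theta^{(m)}$,
$m\in[M]$, and let $\Upsilon$ and $\hUps$ have rows $\theta^{(s(l))}$ and
$\hat\theta^{(l)}$, $l\in[L]$. If $S\in\{0,1\}^{L\times M}$ is the membership
matrix of $s$, then
\begin{equation}\label{eq:Ups}
\Upsilon=SF,\qquad \hTe=\hUps\hUps^T,\qquad \hV=\SVD_M(\hUps).
\end{equation}


\section{Theoretical analysis}\label{sec:theory}

\subsection{Error measure}

The error $R_{BL}$ is the proportion of layers with $\hat s(l)\ne s(l)$, minimized
over permutations of the $M$ labels. Thus $R_{BL}=0$ means that $\hat s$ and $s$
define the same partition. Denote the size of group $m$ by $L_m$, and put
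$L_{\min}=\min_mL_m$.

\subsection{The accuracy of the between-layer clustering}

The first lemma says that a vector which annihilates the signal nearly annihilates
the leading sample singular vectors. Only the noise in the direction of that
vector enters the bound.

\begin{lem}\label{lem:null}
Let $\hY=Y+E$, where $\sigma_k(Y)\ge\sigma>0$ and $\|E\|\le\sigma/2$, and let
$V=\SVD_k(\hY)$. If $x^TY=0$, then
\[
\|x^TV\|\le 2\,\|x^TE\|/\sigma .
\]
\end{lem}

If $s(l)=s(l')$, then $x=e_l-e_{l'}$ annihilates $\Upsilon$. So
Lemma~\ref{lem:null} bounds the distance between any two rows of $\hV$ from the
same group. By the second lemma, nothing else about $\hV$ is required.

\begin{lem}\label{lem:kmeans}
Let $V\in\mathcal O_{L,M}$ have rows $v_1,\dots,v_L$, and let $s:[L]\to[M]$ be
onto. Suppose that $\|v_l-v_{l'}\|\le r$ whenever $s(l)=s(l')$, and that
\begin{equation}\label{eq:r}
9(1+\epsilon)Lr^2<1 .
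\end{equation}
Then every $(1+\epsilon)$-approximate $k$-means labeling $\hat s$ of the rows of
$V$ equals $s$ up to a permutation of labels.
\end{lem}

Together with standard concentration inequalities, these lemmas give the main
result.

\begin{thm}\label{thm:main}
Let Assumptions {\bf A1}--{\bf A5} hold, and run Algorithm~\ref{alg} with
$K^{(l)}=K_{s(l)}$. For every $\tau>0$ there are constants $C_*$ and $C$,
depending only on $\tau$ and the constants in {\bf A1}--{\bf A5}, such that, if
\begin{equation}\label{eq:cond}
n\rho_n\ge C_*(1+\epsilon)\,M\log n ,
\end{equation}
then
\begin{equation}\label{eq:main}
\PP(R_{BL}=0)\ge1-Cn^{-\tau}-\PP(L_{\min}=0).
\end{equation}
In particular, $\PP(R_{BL}=0)\ge1-Cn^{-\tau}$ whenever
$L\ge\underline c_\pi^{-1}M\log(Mn^\tau)$.
\end{thm}

\begin{rem}{\bf Comparison with the result of Pensky (2024).}
Theorem~1 of \cite{P1} assumes {\bf A1}--{\bf A5}, $n\rho_n\ge C_\rho\log n$ and
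$KM^2\log n/(n\rho_n)\to0$, and asserts that $\PP(R_{BL}=0)\ge1-Cn^{-\tau}$ for
large $n$. For any fixed $\tau$ and $\epsilon$, these hypotheses imply
\eqref{eq:cond} once $n$ is large.

The last term of \eqref{eq:main} is missing from that statement, but it cannot be
dropped. Take $L=M=2$ and $\pi_1=\pi_2=1/2$. Then $\hV$ has two distinct rows and
the minimal cost is zero, so the two layers always receive different labels. Yet
they belong to the same group with probability $1/2$, for every $n$. The proof in
\cite{P1} tacitly takes $L_{\min}$ to be of order $L/M$ when it bounds
$\sigma_M(\Upsilon)$ from below. A condition that ensures this, namely that $L$ is
at least of order $M^2\log n$, is stated there only with Theorem~2.
Theorem~\ref{thm:main} holds for every $L$ and asks only that the groups be
nonempty, which is necessary for a partition into $M$ nonempty clusters to be
correct.
\end{rem}


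\appendices
\section{Proofs}

\subsection{Proofs of Lemmas \ref{lem:null} and \ref{lem:kmeans}}

\noindent{\bf Proof of Lemma~\ref{lem:null}.}
By Weyl's inequality, $\sigma_k(\hY)\ge\sigma_k(Y)-\|E\|\ge\sigma/2$, so that
$\hY\hY^T\succeq(\sigma/2)^2\,VV^T$. Therefore
$(\sigma/2)\|x^TV\|\le\|x^T\hY\|=\|x^TE\|$. \qed

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:kmeans}.}
Let $c_1,\dots,c_M$ be the fitted centers, and put
$d_l=\min_j\|v_l-c_j\|=\|v_l-c_{\hat s(l)}\|$. Choose an \emph{arbitrary}
representative $l_m$ in each group $m$. The centers $v_{l_1},\dots,v_{l_M}$ have
cost at most $Lr^2$, so $\sum_ld_l^2\le(1+\epsilon)Lr^2$.

Send each group to the center of its representative: let $Z$ be the
$L\times M$ matrix whose row $l$ is $c_{\hat s(l_m)}$, where $m=s(l)$. The
distance to the set of centers is $1$-Lipschitz, so
\[
\|v_l-c_{\hat s(l_m)}\|\le r+d_{l_m}\le2r+d_l ,\qquad m=s(l).
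\]
Hence, by \eqref{eq:r},
\[
\|V-Z\|_F\le2r\sqrt L+r\sqrt{(1+\epsilon)L}<1 .
\]
For every unit vector $z$, one has $\|Zz\|\ge\|Vz\|-\|V-Z\|_F>0$, because
$\|Vz\|=1$. Thus $Z$ has rank $M$, and the labels
$\hat s(l_1),\dots,\hat s(l_M)$ must be distinct.

Since the representatives were arbitrary, layers from different groups never share
a label. The $M$ groups therefore use pairwise disjoint nonempty subsets of the
$M$ labels, so each group uses exactly one. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Put $\gamma=M\log n/(n\rho_n)$, and note that $(n\rho_n)^{-1}\le\gamma$ and
$n^{-1}M\log n\le\gamma$. Condition \eqref{eq:cond} reads
$(1+\epsilon)\gamma\le1/C_*$. No constant $C$ below depends on $C_*$, so we may
make $(1+\epsilon)\gamma$ as small as needed by choosing $C_*\ge1$ large.

By Lemma~\ref{lem:conc} below, with probability at least $1-Cn^{-\tau}$,
\begin{align}
L/L_m&\le CM\log n &&\text{for all $m$ with $L_m\ge1$},\label{eq:a}\\
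\big\|n^{-1}(\tX^{(a)})^T\tX^{(b)}-\Sigma^{(a,b)}\big\|
   &\le C\sqrt{n^{-1}\log n} &&\text{for all $a,b\in[M]$},\label{eq:b}\\
\|\tA^{(l)}-\tP^{(l)}\|&\le C\sqrt{n\rho_n} &&\text{for all $l\in[L]$},\label{eq:c}
\end{align}
where $\Sigma^{(a,a)}=\Sigma^{(a)}$ and $\Sigma^{(a,b)}=0$ for $a\ne b$. We show
that \eqref{eq:a}--\eqref{eq:c} and $L_{\min}\ge1$ imply $R_{BL}=0$.

\medskip
\noindent\underline{The groups are nearly orthogonal.}
By \eqref{eq:b} and {\bf A3},
$G_m=(\tX^{(m)})^T\tX^{(m)}\succeq(\underline c\,n/2)\,I$. Hence
$\tU^{(m)}=\tX^{(m)}G_m^{-1/2}$ belongs to $\mathcal O_{n,K_m}$, and
$\theta^{(m)}=\vect(\tU^{(m)}(\tU^{(m)})^T)$. The $(a,b)$ entry of $FF^T$ is
\[
\|(\tU^{(a)})^T\tU^{(b)}\|_F^2
=\|G_a^{-1/2}(\tX^{(a)})^T\tX^{(b)}G_b^{-1/2}\|_F^2 .
\]
It equals $K_a\ge1$ if $a=b$, and by \eqref{eq:b} it is at most $Cn^{-1}\log n$
otherwise. The off-diagonal entries of each row thus sum to at most
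$C\gamma\le1/2$, which gives $FF^T\succeq I/2$. By \eqref{eq:Ups},
$\Upsilon\Upsilon^T\succeq SS^T/2$. The nonzero eigenvalues of $SS^T$ are
$L_1,\dots,L_M$, so
\begin{equation}\label{eq:sigma}
\sigma_M(\Upsilon)\ge\sigma:=\sqrt{L_{\min}/2}.
\end{equation}

\noindent\underline{Each layer is close to its group.}
Fix $l$, let $m=s(l)$, and abbreviate $\tU=\tU^{(m)}$, $\hU=\hU^{(l)}$. Since
$\tP^{(l)}=\tU G_m^{1/2}B^{(l)}G_m^{1/2}\tU^T$, Assumption {\bf A5} gives
$\sigma_{K_m}(\tP^{(l)})\ge\underline c\,\underline C_B\,n\rho_n/2$. Then, by
\eqref{eq:c},
\[
\|\tA^{(l)}-\tP^{(l)}\|\big/\sigma_{K_m}(\tP^{(l)})\le C(n\rho_n)^{-1/2}
\le C\sqrt\gamma\le1/2 .
\]
Apply Lemma~\ref{lem:null} to $\tP^{(l)}$ and $\tA^{(l)}$ with
$x=(I-\tU\tU^T)z$, where $z$ runs over unit vectors. This yields
$\|(I-\tU\tU^T)\hU\|\le C(n\rho_n)^{-1/2}$, and therefore
\begin{equation}\label{eq:delta}
\|\hat\theta^{(l)}-\theta^{(m)}\|^2=2K_m-2\|\tU^T\hU\|_F^2
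=2\|(I-\tU\tU^T)\hU\|_F^2\le\delta^2:=\frac{C}{n\rho_n}.
\end{equation}

\noindent\underline{The clustering is exact.}
By \eqref{eq:delta}, every row of $\hUps-\Upsilon$ has norm at most $\delta$. By
\eqref{eq:a},
\begin{equation}\label{eq:key}
\frac{L\delta^2}{\sigma^2}\le\frac{C}{n\rho_n}\cdot\frac{L}{L_{\min}}\le C\gamma .
\end{equation}
In particular, $\|\hUps-\Upsilon\|\le\sqrt L\,\delta\le\sigma/2$. In view of
\eqref{eq:Ups} and \eqref{eq:sigma}, Lemma~\ref{lem:null} applies to $\Upsilon$
and $\hUps$ with $x=e_l-e_{l'}$, and gives
\[
\|\hV(l,:)-\hV(l',:)\|\le r:=4\delta/\sigma\qquad\text{whenever } s(l)=s(l').
\]
By \eqref{eq:key}, $9(1+\epsilon)Lr^2\le C(1+\epsilon)\gamma<1$. Hence $R_{BL}=0$
by Lemma~\ref{lem:kmeans}, which proves \eqref{eq:main}. The last claim of the
theorem follows from
$\PP(L_{\min}=0)\le\sum_m(1-\pi_m)^L\le M\exp(-\underline c_\pi L/M)$. \qed

\subsection{Proof of the supplementary statement}

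Besides the scalar Chernoff and Hoeffding inequalities, we use the standard norm
bound for a single random graph, which is also quoted in \cite{P1}. It reads as
follows \cite[Theorem~5.2]{LR}. Let $A$ be the adjacency matrix of a graph on $n$
nodes with independent edges of probabilities at most $d/n$, where
$d\ge c_0\log n$ and $c_0>0$. Then, for every $q>0$, there is a constant
$C(q,c_0)$ such that
\begin{equation}\label{eq:LR}
\PP\big\{\|A-\EE A\|\le C(q,c_0)\sqrt d\,\big\}\ge1-n^{-q}.
\end{equation}

\begin{lem}\label{lem:conc}
Let Assumptions {\bf A1}--{\bf A5} hold and $n\rho_n\ge M\log n$. Then
\eqref{eq:a}--\eqref{eq:c} hold with probability at least $1-Cn^{-\tau}$.
\end{lem}

\noindent{\bf Proof of Lemma~\ref{lem:conc}.}
Note that the hypothesis implies $M\le n$.

\smallskip
\noindent\underline{Labels.}
If $L\pi_m\le8(\tau+1)\log n$ and $L_m\ge1$, then $L/L_m\le L\le CM\log n$ by
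{\bf A1}. If $L\pi_m>8(\tau+1)\log n$, the Chernoff bound gives
$\PP(L_m\le L\pi_m/2)\le e^{-L\pi_m/8}\le n^{-\tau-1}$, and outside this event
$L/L_m\le2M/\underline c_\pi$. A union bound over $m$ gives \eqref{eq:a}.

\smallskip
\noindent\underline{Latent positions.}
An entry of $n^{-1}(\tX^{(a)})^T\tX^{(b)}$ has the form
$\overline{\xi\eta}-\bar\xi\,\bar\eta$, where $\xi$ and $\eta$ are columns of
$X^{(a)}$ and $X^{(b)}$, and bars denote averages over the $n$ nodes. The matching
entry of $\Sigma^{(a,b)}$ is $\operatorname{Cov}(\xi_1,\eta_1)$. Each of the three
averages has i.i.d.\ terms in $[-1,1]$. By Hoeffding's inequality, it deviates
from its mean by more than $t=\sqrt{2(\tau+2)\,n^{-1}\log n}$ with probability at
most $2e^{-nt^2/2}=2n^{-\tau-2}$. So, except with probability
$6M^2K^2n^{-\tau-2}\le Cn^{-\tau}$, all entries of the matrices in \eqref{eq:b}
are at most $3t$ in absolute value, and their norms are at most $3Kt$.

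\smallskip
\noindent\underline{Edges.}
Condition on the matrices \eqref{eq:P}. By {\bf A2} and {\bf A5},
$|P^{(l)}(i,j)|\le\bar C_B\rho_n$. The matrix $A^{(l)}$ is the difference of the
adjacency matrices of its positive and its negative edges. Apply \eqref{eq:LR} to
each of them with $d=\bar C_Bn\rho_n$, $c_0=\bar C_B$ and $q=\tau+\tau_0$. The
matrix $P^{(l)}-\EE A^{(l)}$ is diagonal, with norm at most $\bar C_B\rho_n$.
Hence, except with probability $2n^{-\tau-\tau_0}$,
\[
\|\tA^{(l)}-\tP^{(l)}\|\le\|A^{(l)}-P^{(l)}\|\le C\sqrt{n\rho_n}.
\]
A union bound over the $L\le n^{\tau_0}$ layers gives \eqref{eq:c}. \qed

\begin{rem}{\bf The sharp norm bound is needed only for small $L$.}
Suppose that $L>8(\tau+1)\underline c_\pi^{-1}M\log n$. Then the argument for
\eqref{eq:a} gives $L/L_{\min}\le CM$, which is the balanced case treated in
\cite{P1}. The logarithm saved in \eqref{eq:a} can be spent in \eqref{eq:c}. With
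$C\sqrt{n\rho_n\log n}$ on the right of \eqref{eq:c}, the proof gives
$\delta^2=C\log n/(n\rho_n)\le C\gamma$, and still $L\delta^2/\sigma^2\le C\gamma$.
This weaker form of \eqref{eq:c} follows from the matrix Bernstein inequality
\cite[Theorem~1.4]{T} with one summand per pair of nodes, which gives,
conditionally on \eqref{eq:P},
\[
\PP\big\{\|A^{(l)}-\EE A^{(l)}\|\ge t\big\}
\le2n\exp\Big(-\frac{t^2/2}{\bar C_Bn\rho_n+t/3}\Big).
\]
In this case \eqref{eq:LR} is not needed at all.
\end{rem}


\end{document}
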